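\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of a Cubic Bound on Split Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Bhardwaj and Narayanan showed that a rational pure-integer polyhedron of dense binary encoding length $L$ has split rank $O((L+1)^9)$. We give a short proof, in which one potential function contracts by a fixed factor in every split round. The proof also lowers the bound to $O((L+1)^3)$.
\end{abstract}
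\maketitle

\section{Introduction}
Consider a rational polyhedron $P=\{y\in\R^n:Ay\le b\}$, whose $m$ rows $a_i^\top y\le b_i$ are scaled to have integer coefficients, and write $P_I=\conv(P\cap\Z^n)$. For $q\in\Z^n\setminus\{0\}$ and $k\in\Z$, the halfspaces $q^\top y\le k$ and $q^\top y\ge k+1$ are the \emph{branches} of the \emph{split} $(q,k)$. A \emph{split cut} for a convex set $Q$ is a linear inequality that holds at all points of $Q$ on the two branches of some split. A \emph{split round} replaces $Q$ by the set $\SC(Q)$ of its points that satisfy every split cut. This set is convex and keeps all integer points of $Q$. The number of rounds needed to turn $P$ into $P_I$ is the \emph{split rank} of $P$.

The rank is finite by Schrijver's theorem on Chv\'atal--Gomory cuts~\cite{Schrijver80}, although this fails once continuous variables are allowed~\cite{CKS}. It is at most two in the plane~\cite{BCDJplane} and at most $n$ for polytopes in $[0,1]^n$~\cite{Balas98}. Already for tetrahedra in $\R^3$, however, it can grow linearly with the input length~\cite[Lemma~19]{CDDFG}.

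A polynomial upper bound was conjectured by Basu, Conforti, Di Summa, and Jiang~\cite[Section~4]{BCDJComplexity}. Bhardwaj and Narayanan proved it, first in fixed dimension~\cite{BNfixed} and then in general, with the bound $O((L+1)^9)$~\cite[Theorem~1]{BN}. We prove their theorem with a smaller exponent.

\begin{theorem}\label{thm:rank}
If a rational polyhedron $P\subseteq\R^n$ is described by linear inequalities of dense binary encoding length $L$, then its split rank is $O((L+1)^3)$.
\end{theorem}

Here $P$ may be unbounded, and $P_I$ may be empty or of lower dimension. The theorem counts rounds only. The encoding length of the individual cuts is studied in~\cite[Section~4]{BN} and is not considered here.

\subsection*{Idea of the proof}
Let $g\le0$ be an inequality with integer coefficients that is valid for $P_I$. It is enough to reach a relaxation on which $g<1$, since a split on $g$ then finishes the job. We take our starting point from~\cite{BN}. No integer point makes $g$ and all the shifted slacks $s_i(y)=b_i+1-a_i^\top y$ positive. Each point of $P$ with $g>0$ is therefore the center of a lattice-free ellipsoid, and lattice transference puts a smaller copy of this ellipsoid between the branches of a split.

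The proof in~\cite{BN} goes on to construct cuts from raised tangents of a logarithmic barrier. It runs in phases that each halve the maximum of $g$. Within a phase, a second induction tilts the barrier, and the validity of each cut is checked separately where $g$ is positive, zero, and negative. We replace these steps by one estimate for the weighted violation
\[
\Phi=\frac{g^2}{(s_1\cdots s_m)^{1/(2m)}}.
\]
This function is modeled on the interior-point potentials of Karmarkar~\cite{Karmarkar} and of Iri and Imai~\cite{IriImai}. Up to a limit, a point that survives a round is the midpoint of a diameter of its small ellipsoid, and this diameter lies in the previous relaxation (Figure~\ref{fig:segment}). The square is strictly convex and the square root is strictly concave, so $\Phi$ is larger by a definite factor at one of the two ends. Thus every round contracts the supremum of $\Phi$.

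We include a short proof of the transference step as well. The only results quoted are Parseval's identity and textbook facts about polyhedra.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1.25,font=\small]
 \fill[gray!15] (-.7,.1) rectangle (0,1.9);
 \fill[gray!15] (4,.1) rectangle (4.7,1.9);
 \draw (0,1.9)--(0,.1) node[below] {$k$};
 \draw (4,1.9)--(4,.1) node[below] {$k+1$};
 \draw[dashed] (1.7,1) ellipse (1.1 and .6);
 \draw (0,.575)--(4,1.575);
 \draw[line width=1.4pt] (.7,.75)--(2.7,1.25);
 \foreach \a/\b in {0/.575,.7/.75,1.7/1,2.7/1.25,4/1.575}{\fill (\a,\b) circle (1.5pt);}
 \node[above] at (1.7,1) {$y$};
 \node at (.45,.42) {$y-v$};
 \node at (2.95,1.58) {$y+v$};
\end{tikzpicture}
\caption{A segment through $y$ that joins the two branches contains a diameter of any ellipsoid centered at $y$ that lies between them.}\label{fig:segment}
\end{figure}

\section{Contracting the weighted violation}\label{sec:contract}
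If $m=0$ or $n=0$, then $P=P_I$, so we assume $m,n\ge1$ from now on. Fix $g(y)=c^\top y+c_0$ with integer coefficients such that $g\le0$ on $P\cap\Z^n$. Put
\[
s_0=g,\qquad s_i(y)=b_i+1-a_i^\top y\quad(1\le i\le m),\qquad U=\{y:s_i(y)>0\text{ for }0\le i\le m\}.
\]
The open set $U$ contains $P\cap\{g>0\}$. It contains no integer point, since such a point would have all $s_i\ge1$ and would thus be a point of $P$ with $g\ge1$. We use the constants
\[
d=\min\{n,m+1\},\qquad \eta=\frac1{4d},\qquad \delta=\frac{\eta^2}{8m}.
\]

\subsection{Segments through surviving points}
For a lattice $\Lambda$ spanning a Euclidean space $W$, let $\Lambda^*$ consist of the vectors of $W$ that have integer inner products with all of $\Lambda$. Up to the constant, the next lemma is a consequence of Banaszczyk's transference theorem~\cite{Ban}, which improved a bound of H\aa stad~\cite{Hastad}; compare~\cite[Lemma~2]{BN}. Like Banaszczyk, we use Fourier analysis. Test functions on disjoint balls are a familiar device in spectral geometry, as in Cheng's eigenvalue bounds~\cite{Cheng}.

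\begin{lemma}\label{lem:dual}
Suppose $\dim W\le d$ and $p\in W$ satisfies $\dist(p,\Lambda)\ge1$. Then $\dist(\langle u,p\rangle,\Z)>\eta\|u\|$ for some $u\in\Lambda^*$.
\end{lemma}
\begin{proof}
Give the torus $W/\Lambda$ its uniform probability measure $\mu$, and let $f(w)=\max\{0,\frac12-\dist(w,\Lambda)\}$. As a fundamental domain take the Voronoi cell of the origin, which is convex and on which $\dist(w,\Lambda)=\|w\|$. Within this cell, scaling by $1-2\eta$ maps $\{f>0\}$ into $\{f>\eta\}$. Since $(1-2\eta)^d\ge\frac12$, we get $\mu\{f>0\}\le2\mu\{f>\eta\}$. The function $f$ is $1$-Lipschitz, and its gradient vanishes almost everywhere on $\{f=0\}$. Hence
\[
\eta^2\int\|\nabla f\|^2\,d\mu\le2\eta^2\mu\{f>\eta\}<2\int f^2\,d\mu=\int\bigl(f(w+p)-f(w)\bigr)^2\,d\mu(w).
\]
The equality holds because $\dist(p,\Lambda)\ge1$ forces $f(w+p)f(w)=0$. Applying Parseval's identity at both ends gives
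\[
\sum_{u\in\Lambda^*}\bigl(2\pi\eta\|u\|\bigr)^2|\hat f(u)|^2<\sum_{u\in\Lambda^*}\bigl|e^{2\pi\mathrm i\langle u,p\rangle}-1\bigr|^2|\hat f(u)|^2.
\]
So some $u\in\Lambda^*$ has $2\pi\eta\|u\|<|e^{2\pi\mathrm i\langle u,p\rangle}-1|\le2\pi\dist(\langle u,p\rangle,\Z)$.
\end{proof}

For $y\in U$, let $D_y:\R^n\to\R^{m+1}$ be the linear map that records relative changes:
\[
(D_yv)_i=\frac{s_i(y+v)-s_i(y)}{s_i(y)}\qquad(0\le i\le m).
\]
Call $y\in U$ an \emph{$\eta$-midpoint} of a set $Q$ if $y+v$ and $y-v$ lie in $Q$ for some $v$ with $\|D_yv\|=\eta$. The split in the following proof is chosen as in~\cite[Section~2.1]{BN}.

\begin{lemma}\label{lem:mid}
If $Q$ is convex, then every $x\in\SC(Q)\cap U$ is a limit of $\eta$-midpoints of $Q$.
\end{lemma}
\begin{proof}
The group $\Lambda=D_x\Z^n$ lies in the discrete group $\prod_{i=0}^m s_i(x)^{-1}\Z$. It is therefore a lattice spanning $D_x\R^n$, a space of dimension at most $d$. Each $z\in\Z^n$ lies outside $U$, so some coordinate of $D_x(z-x)$ is at most $-1$. Thus Lemma~\ref{lem:dual} applies to $p=D_xx$ and gives a vector $u\in\Lambda^*$. The vector $q=D_x^\top u$ is integral, because the columns of $D_x$ lie in $\Lambda$, and
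\[
\dist(q^\top x,\Z)>\eta\|u\|.
\]
In particular $q\ne0$. Consider the split $(q,\lfloor q^\top x\rfloor)$. We have $|q^\top v|\le\|u\|\,\|D_xv\|$ for all $v$. So if $y$ is close enough to $x$, then every $v$ with $\|D_yv\|\le\eta$ satisfies
\begin{equation}\label{eq:between}
|q^\top(y+v)-q^\top x|\le|q^\top(y-x)|+\eta\|u\|\max_i\frac{s_i(y)}{s_i(x)}<\dist(q^\top x,\Z).
\end{equation}
All these points $y+v$, including $y$, lie strictly between the branches.

Since $x$ satisfies every split cut, it lies in the closure of the convex hull of the parts of $Q$ on the two branches. Take any $y\in U$ in this convex hull that is close enough to $x$ for~\eqref{eq:between}. Both parts are convex and neither contains $y$, so $y$ lies on a segment joining them. Write its ends as $y+\alpha e$ and $y-\beta e$ with $\alpha,\beta>0$. By~\eqref{eq:between}, both $\alpha\|D_ye\|$ and $\beta\|D_ye\|$ exceed $\eta$. For $v=\eta e/\|D_ye\|$, the points $y\pm v$ therefore lie on the segment, and hence in $Q$.
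\end{proof}

\subsection{The contraction bound}
The function $\Phi=s_0^2/(s_1\cdots s_m)^{1/(2m)}$ is positive and continuous on $U$. We need the inequality
\begin{equation}\label{eq:sqrt}
\tfrac12\bigl(\sqrt{1+t}+\sqrt{1-t}\bigr)\le1-t^2/8\qquad(|t|\le1),
\end{equation}
which holds because the square of the left side is $\frac12(1+\sqrt{1-t^2})\le1-t^2/4$.

\begin{lemma}\label{lem:contract}
Let $Q$ be convex and $\lambda>0$. If $\Phi\le\lambda$ on $Q\cap U$, then $\Phi\le(1-\delta)\lambda$ on $\SC(Q)\cap U$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mid} and continuity, it suffices to bound $\Phi$ at an $\eta$-midpoint $y$ of $Q$. Take $v$ as in the definition and write $D_yv=(t_0,\dots,t_m)$. Then $s_i(y\pm v)=(1\pm t_i)s_i(y)$ and $\sum_{i=0}^mt_i^2=\eta^2<1$, so $y\pm v\in Q\cap U$. The bounds $\Phi(y\pm v)\le\lambda$ and the inequality of arithmetic and geometric means give
\[
\Phi(y)(1\pm t_0)^2\le\lambda\prod_{i=1}^m(1\pm t_i)^{1/(2m)}\le\frac\lambda m\sum_{i=1}^m\sqrt{1\pm t_i}.
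\]
Average over the two signs. By~\eqref{eq:sqrt}, and since $1/(8m)\le1-\delta$,
\[
\Phi(y)(1+t_0^2)\le\lambda\Bigl(1-\frac1{8m}\sum_{i=1}^mt_i^2\Bigr)=\lambda\Bigl(1-\delta+\frac{t_0^2}{8m}\Bigr)\le(1-\delta)\lambda(1+t_0^2).\qedhere
\]
\end{proof}

\section{The rank bound}\label{sec:rank}
It remains to bound $\Phi$ from above at the start, and from below where $g\ge1$. Let $\Delta\ge1$ bound the absolute values of all subdeterminants of $[A\ b]$. We use three standard facts. The first is~\cite[Theorem~17.1]{Schrijver86}, and the other two follow from Cramer's rule; see~\cite[Chapter~10]{Schrijver86}.
\begin{enumerate}
\item[(a)] If $P_I\ne\varnothing$, then $P_I=\conv(X)+\cone(Y)$ for finite sets $X,Y\subseteq\Z^n$ of vectors with entries of absolute value at most $(n+1)\Delta$.
\item[(b)] For an integer matrix $M$, the cone $\{w:Mw\le0\}$ is generated by finitely many vectors whose entries are, up to sign, $0$, $1$, or subdeterminants of $M$.
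\item[(c)] A linear function that is bounded above on a nonempty polyhedron $\{y:My\le h\}$ attains its maximum at a point whose nonzero coordinates are, up to sign, quotients of subdeterminants of $[M\ h]$.
\end{enumerate}
Set $C=((n+1)^2\Delta)^{n+1}$ and $B=4C^3$. If $P$ is unbounded, some slacks may be unbounded too. As in~\cite{BN}, we handle this by discarding rows. Here it is enough to keep a minimal subsystem.

\begin{lemma}\label{lem:sizes}
The set $P_I$ is defined by finitely many inequalities $g\le0$ with integer coefficients of absolute value at most $C$. For each of them that fails somewhere on $P$, there is a nonempty set $J\subseteq\{1,\dots,m\}$ such that, with $s_0=g$, the polyhedron
\[
K=\{y:s_i(y)\ge1\text{ for all }i\in J\cup\{0\}\}
\]
has no integer point, and $s_i\le B$ on $K$ for all $i\in J\cup\{0\}$.
\end{lemma}
\begin{proof}
If $P_I=\varnothing$, use the single function $g\equiv1$. Otherwise, by~(a), the coefficient vectors $(c,c_0)$ of the valid inequalities form the cone given by $c^\top x+c_0\le0$ for $x\in X$ and $c^\top y\le0$ for $y\in Y$. Its generators from~(b) define $P_I$, and their entries are integers of absolute value at most $(n+1)!\,((n+1)\Delta)^{n+1}\le C$.

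Let $g\le0$ be one of these inequalities that fails somewhere on $P$. Choose an inclusionwise minimal $J$ for which $K$ has no integer point; the set of all rows has this property. Since $g$ is positive somewhere, it is positive at some integer point, so $J\ne\varnothing$.

Suppose $s_i$ is unbounded on $K$ for some $i\in J\cup\{0\}$. Then $K$ has an integer recession direction $r$ along which $s_i$ strictly increases. Some $z\in\Z^n$ satisfies all inequalities of $K$ other than $s_i\ge1$. For $i\in J$, this follows from minimality. For $i=0$, the function $g$ is not constant, so $P_I\ne\varnothing$ and any integer point of $P$ will do. But then $z+\ell r\in K$ for large integers $\ell$, a contradiction.

Each of these $s_i$ is thus bounded on $K$, and we may assume $K\ne\varnothing$. The system defining $K$ consists of rows of $[A\ b]$ and one row with entries of absolute value at most $2C$. Expansion along that row bounds its subdeterminants by $2(n+1)C\Delta$. By~(c), the same number bounds the coordinates of some maximizer of $s_i$. The $n+1$ coefficients of $s_i$ have absolute value at most $2C$, so $s_i\le4(n+1)^2C^2\Delta\le B$ on $K$.
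\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $j=\lceil3\delta^{-1}\ln B\rceil$. We show that every inequality $g\le0$ from Lemma~\ref{lem:sizes} holds on $\SC^{j+1}(P)$. We may assume that it fails somewhere on $P$. Take $J$ and $K$ from that lemma. Since $K$ has no integer point, Section~\ref{sec:contract} applies to $g$ and the rows in $J$. Form $U$ and $\Phi$ from these rows. Using fewer rows can only increase $\delta$, so Lemma~\ref{lem:contract} holds with the original value.

On $P$ we have $g\le B$, because $P\cap\{g\ge1\}\subseteq K$, and $s_i\ge1$ for $i\in J$. Hence $\Phi\le B^2$ on $P\cap U$. After $j$ applications of Lemma~\ref{lem:contract},
\[
\Phi\le e^{-\delta j}B^2\le B^{-1}\qquad\text{on }\SC^j(P)\cap U.
\]
On $K\subseteq U$, however, $\Phi\ge B^{-1/2}>B^{-1}$. Therefore $\SC^j(P)$ misses $K$, which means that $g<1$ on $\SC^j(P)$. If $c=0$, then $g$ is a positive integer constant and $\SC^j(P)$ is empty. Otherwise $g\le0$ is a split cut for $\SC^j(P)$, from the split with branches $g\le0$ and $g\ge1$. This proves $\SC^{j+1}(P)\subseteq P_I$, and equality holds because every round preserves $P_I$.

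Since $d^2\le n(m+1)\le2mn$, we have $\delta^{-1}=128md^2\le256m^2n$. The split rank is thus at most
\begin{equation}\label{eq:rank}
j+1=O\bigl(m^2n^2\ln((n+1)\Delta)\bigr).
\end{equation}
Finally, suppose row $i$ of the rational input occupies $L_i$ bits. The encoding is dense, so $L_i\ge n+1$ and $m(n+1)\le L$. Multiplying the row by the product of its denominators gives an integer row of $\ell_1$-norm at most $(n+1)2^{L_i}\le4^{L_i}$. A determinant is bounded by the product of the $\ell_1$-norms of its rows, so we may take $\Delta=4^L$. The bound~\eqref{eq:rank} is then $O(L^3)$.
\end{proof}

\section*{AI use disclosure}
This note, including its proofs, was produced by Claude, an AI system made by Anthropic. It has not been refereed.

\end{document}
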